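\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{parskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\TTE}{\mathrm{TTE}}
\newcommand{\hTTE}{\widehat{\mathrm{TTE}}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Ymax}{Y_{\max}}
\newcommand{\Yobs}{\bar Y^{\mathrm{obs}}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Time-Homogeneous Staggered Adoption Reveals the Total Treatment Effect
Without Randomization or Network Data}
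\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A randomized staggered rollout makes it possible to estimate the total treatment
effect (TTE) under interference on an unknown network. Many rollouts, however, are
not randomized: people take up a treatment for reasons related to its effects, and
they imitate their neighbors. We show that consistent estimation survives both
complications. In our model, potential outcomes are fixed over time, and each
individual adopts irreversibly at an unknown rate that lies between known positive
bounds. The rate may depend on hidden traits and on who has already adopted, but not
on time itself. Outcomes and rates obey interaction bounds that hold for all bounded
functions on networks of bounded degree. We construct a linear estimator that uses
only $O(\log n)$ population averages from a fixed, arbitrarily short initial window,
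where $n$ is the population size. When the rates are allowed to differ, we prove that
the minimax mean squared error is $\exp(-\Theta(\sqrt{\log n}))$, even for observers
of all individual data. If adoption is not contagious and outcomes have bounded
polynomial degree, it is $n^{-(\gamma+o(1))/\log\log n}$, and we identify $\gamma$.
Consistency also holds when only the order of adoption follows the model. In this
setting, randomization is needed for a polynomial rate, but not for consistency.
\end{abstract}

\section{Introduction}

Treatments usually reach a population gradually, and often in an order that nobody
chose. A new version of an app is installed first by its heaviest users. A vaccine is
taken first by those who fear the disease most. A farming practice passes from
neighbor to neighbor. In each case a decision maker who has watched the first few
percent adopt would like to know what will happen when everyone has. The quantity of
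interest is the \emph{total treatment effect} ($\TTE$), the change in the average
outcome between no adoption and full adoption.

Three obstacles arise together. There is \emph{interference}: outcomes depend on the
treatments of others, through a network that is seldom recorded. There is
\emph{confounding}: early adopters differ from late adopters in unmeasured ways. And
there is \emph{contagion}: adoption itself spreads along the unrecorded network, so
that the treated set is clustered in an unknown pattern.

Cortez, Eichhorn and Yu \cite{CEY22} overcame the first obstacle for experiments. If
individuals are treated in uniformly random order and outcomes are polynomials of
degree $\beta$, then the expected average outcome is a polynomial of degree $\beta$ in
the treated fraction. It can be extrapolated from $\beta+1$ measurements, with mean
squared error $O(1/n)$ on networks of bounded degree. Uniform randomization is what
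produces the polynomial. Without it, the extrapolation can converge to an effect of
the wrong sign (Section~\ref{sec:example}).

This paper separates the two ingredients of that design, staggering and
randomization, and asks what staggering achieves alone. We replace the experimenter
by a Markov process in which individuals adopt at unknown, unequal and mutually
dependent rates. The main assumption is that the rule generating these rates is stable
over time. We find that the $\TTE$ can still be estimated consistently, and we
determine how much precision is lost.

\paragraph{Related Work.}
Estimation of the $\TTE$ without network data was developed for additive models in
\cite{YABC22} and for polynomial models in \cite{CEY22}, which is the closest work to
ours. Later papers reduce the variance with two-stage designs \cite{CEY25}, use
rollouts for model selection \cite{BNP23}, or model the evolution of outcomes
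\cite{SB24}. Minimax theories for experiments on a known network appear in
\cite{KHS26,KA26}. All of these concern randomized treatment.

Observational methods typically combine an observed network with unconfoundedness
\cite{FAM21,OSDL24}, negative controls \cite{ET24}, or comparisons of trends at equal
exposure \cite{Tag26}. Panel methods that allow unknown interference
\cite{WJ21,Wei26} study marginal effects or effects on a treated unit, rather than the
effect of universal adoption. Shalizi and Thomas \cite{ST11} show that homophily and
contagion generally cannot be told apart. We do not attempt to tell them apart, since
the $\TTE$ does not require it. Our bound on the ratio of adoption rates is a hazard
version of Rosenbaum's sensitivity model \cite{Ros87}, which is ordinarily used to
obtain bounds on an effect.

The idea that timing carries information about selection is old. It underlies the
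timing-of-events approach \cite{AvdB03}, extrapolation across survey waves
\cite{AO77}, and corrections for heavy-user bias \cite{WGLML19}. These works have no
interference or contagion. Brown and Grabovsky \cite{BG24} quantify how well a positive
mixture of exponentials can be extrapolated to a finite point. Our target lies at
infinity, and under contagion our curves need not be mixtures of exponentials with
bounded total weight.

Several of our tools are classical. The equations for non-adoption probabilities are
familiar from sequential adsorption \cite{Eva93} and from the Bass model on networks
\cite{Bas69,FG10}. The weights of our estimators come from optimal recovery
\cite{MR77} and Chebyshev acceleration \cite{GV61}. The lower bounds use two nearly
indistinguishable signed mixtures, as in population recovery \cite{PSW17}, and hide
some observations in a background sample, as in the analysis of shuffling
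\cite{BBGN19}.

\paragraph{Contributions.}
Our results assume static potential outcomes, time-homogeneous adoption rates in a
known interval $[1,\Gamma]$, and the interaction bounds of Section~\ref{sec:setup}.
Under these assumptions we give an explicit, uniformly consistent estimator of the
$\TTE$. It uses no network, covariates or propensities, and does not need to know who
is treated (Theorem~\ref{thm:upper}). We know of no earlier consistency result for the
$\TTE$ that allows unmeasured confounding, contagious adoption and an unknown network
at once. The key step shows that the expected outcome curve is bounded on a complex
domain that is nearly a half-plane and does not depend on the network.

For $\Gamma>1$ we prove that the error $\exp(-\Theta(\sqrt{\log n}))$ of this estimator
is minimax, up to the constant in the exponent (Theorem~\ref{thm:lower}). Either
contagion or unbounded interaction order is enough to force this rate. When both are
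absent the rate improves to $n^{-(\gamma+o(1))/\log\log n}$, with matching constants
(Theorem~\ref{thm:indep}). Finally, we prove consistency, at a slower rate that we do
not show to be optimal, when the model governs only the order of adoption
(Theorem~\ref{thm:order}).

\section{Setup}\label{sec:setup}

There are $n$ individuals with fixed potential outcome functions
$Y_i:\{0,1\}^n\to\mathbb R$. We write $\bar Y=\frac1n\sum_iY_i$, so that
\[
  \TTE=\bar Y(\mathbf 1)-\bar Y(\mathbf 0).
\]

\paragraph{Adoption Process.}
The treatment vector $\bz(t)$ starts at $\bz(0)=\mathbf 0$ and evolves in continuous
time.

\begin{assumption}[Time-Homogeneous Adoption]\label{as:adopt}
The process $\bz(t)$ is a Markov chain. In state $\bz$, each untreated individual $j$
becomes treated at rate $\lambda_j(\bz)\in[1,\Gamma]$, and treated individuals remain
treated.
\end{assumption}

The lower bound $1$ fixes the unit of time. The functions $\lambda_j$ are unknown, and
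nothing restricts how they are related to the functions $Y_i$. For instance, those who
gain most may adopt fastest, neighbors may share latent traits, and $\lambda_j$ may
respond to the current values of $Y_i(\bz)$ among the neighbors of $j$. When
$\Gamma=1$, the process is the Bernoulli rollout of \cite{CEY22} with treatment
probability $1-e^{-t}$.

\paragraph{Interaction Bounds.}
For $A\subseteq[n]$ let $y_A(\bz)=\prod_{j\in A}(1-z_j)$, the indicator that nobody in
$A$ is treated. Every $f:\{0,1\}^n\to\mathbb R$ has a unique expansion
$f=\sum_A\hat f(A)y_A$, in which $\hat f(\emptyset)=f(\mathbf 1)$. Put
$\|f\|=\sum_{A\ne\emptyset}|\hat f(A)|$, and let $\delta_k(f)$ be the largest absolute
change in $f$ that flipping $z_k$ can cause.

\begin{assumption}[Bounded Interactions]\label{as:bounded}
For all $i,j,k\in[n]$,
\[
  \|Y_i\|\le\Ymax,\qquad \|\lambda_j\|\le\Lambda,\qquad
  \sum_{i'}\delta_k(Y_{i'})\le L,\qquad \sum_{j'}\delta_k(\lambda_{j'})\le L .
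\]
\end{assumption}

The first two bounds limit the influence that an individual receives, and the last two
limit the influence that an individual exerts. They hold with constants independent of
$n$ in the following cases.
\begin{itemize}
\item \emph{Arbitrary neighborhood interference.} A function of $d$ treatments has
$\|f\|\le3^d\max|f|$. Hence all bounded outcomes and rates on a network of bounded in-
and out-degree qualify, including threshold rules.
\item \emph{Polynomial and saturating outcomes.} A product of at most $\beta$
treatments has norm below $2^\beta$. This covers the model of \cite{CEY22} with bounded
coefficient sums and bounded influences. The saturating response
$1-\prod_j(1-\pi_{ij}z_j)$, with $\pi_{ij}\in[0,1]$, has norm at most $1$ for any number
of neighbors, and qualifies if $\sum_i\pi_{ij}\le L$.
\item \emph{Bass diffusion.} Rates $\lambda_j=\mu_j+\sum_kb_{jk}z_k$ qualify if
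$(|b_{jk}|)$ has bounded row and column sums. The network may be dense.
\end{itemize}

\begin{assumption}[Observations]\label{as:obs}
The process is observed on a fixed window $[0,\tau]$ with $\tau>0$. A measurement at
time $t$ returns $Y_i(\bz(t))$ plus independent $N(0,\sigma^2)$ noise for each $i$. Its
population average is denoted by $\Yobs(t)$.
\end{assumption}

Let $\cM$ be the class of populations $(Y_i,\lambda_i)_{i\le n}$ that satisfy
Assumptions~\ref{as:adopt} and~\ref{as:bounded}. Let $\cM_\beta\subseteq\cM$ be the
subclass in which each $\lambda_j$ is a constant and each $Y_i$ has polynomial degree
at most $\beta$. For a class $\mathcal C$, the minimax risk is
\[
  R_n(\mathcal C)=\inf_{\hTTE}\ \sup_{\mathcal C}\ \E\big[(\hTTE-\TTE)^2\big].
\]
An estimator may use all adoption times in $[0,\tau]$ and any finite number of
measurements. It knows the constants that define the class, but not the network.
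Throughout, $\Ymax,L>0$ and $\Lambda,\sigma\ge0$. The symbols $c,C$ denote positive
constants that may depend on the fixed parameters but not on $n$.

\section{Graph Agnostic Estimators under Staggered Adoption}\label{sec:est}

As in \cite{CEY22}, we work with the expected average outcome,
\begin{equation}\label{eq:F}
  F(t)=\E\big[\bar Y(\bz(t))\big]
  =\bar Y(\mathbf 1)+\frac1n\sum_{i=1}^n\sum_{A\neq\emptyset}\hat Y_i(A)\,m_A(t),
  \qquad m_A(t)=\E\big[y_A(\bz(t))\big].
\end{equation}
Everyone would eventually adopt, so $\TTE=F(\infty)-F(0)$ whatever the rates are.
Confounding changes the path of $F$ but not its endpoints. The task is to extrapolate
$F$ from $[0,\tau]$ to infinity.

The chain is finite, so $F$ is an entire function of $t$. This fact alone is of no
statistical use, because it gives no control that is uniform in $n$. We prove in
Appendix~\ref{app:upper} that every population in $\cM$ satisfies
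\begin{equation}\label{eq:domain}
  |F(t+\mathrm iv)-F(\infty)|\le\Ymax
  \quad\text{on}\quad
  \Omega=\{t+\mathrm iv:\ t\ge0,\ \Lambda|v|\le e^t-1\}.
\end{equation}
The domain widens exponentially because adoption is irreversible. With
$q=\max\{2,\lceil2\Lambda\rceil\}$, the change of clock
\[
  \psi(\zeta)=\zeta+2q\,\zeta^{1/q}
\]
maps the half-plane $\HH=\{\re\zeta>0\}$ into $\Omega$. Thus $F\circ\psi$ is bounded
and holomorphic on $\HH$. For such functions, the following weights take the place of
Lagrange interpolation.

\begin{definition}[Half-Plane Weights]\label{def:weights}
Given $T\ge1$ and $\zeta_*\in(0,1]$, set $x=2\sqrt T$ and, for $k=1,\dots,T$,
\[
  \zeta_k=\frac{\zeta_*}{2}\Big(1+\frac kT\Big),\qquad
  \alpha_k=\frac{4x\zeta_k}{(x+\zeta_k)^2}\prod_{l\ne k}
  \frac{x-\zeta_l}{x+\zeta_l}\cdot\frac{\zeta_k+\zeta_l}{\zeta_k-\zeta_l}.
\]
\end{definition}

Choose $\zeta_*\in(0,1]$ with $\psi(\zeta_*)\le\tau$. The half-plane (HP) estimator is
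\begin{equation}\label{eq:HP}
  \hTTE_{\mathrm{HP}}=\sum_{k=1}^T\alpha_k\Big(\Yobs(\psi(\zeta_k))-\Yobs(0)\Big).
\end{equation}

The subclass $\cM_\beta$ admits a better estimator. There
$m_A(t)=\exp(-t\sum_{j\in A}\lambda_j)$, so all decay rates in \eqref{eq:F} lie in
$E=\bigcup_{k=1}^\beta[k,k\Gamma]$. For $\Gamma>1$ define
\begin{equation}\label{eq:gamma}
  e_T=\min\Big\{\max_{u\in E}|Q(u)|:\ \deg Q\le T,\ Q(0)=1\Big\},
  \qquad \gamma=\lim_{T\to\infty}\frac1T\log\frac1{e_T},
\end{equation}
where $Q$ ranges over real polynomials. The limit exists because
$e_{S+T}\le e_Se_T$. If $\Gamma\ge2$ or $\beta=1$, then $E=[1,\beta\Gamma]$, the
minimizer is a rescaled Chebyshev polynomial, and
\[
  \gamma=\log\frac{\sqrt{\beta\Gamma}+1}{\sqrt{\beta\Gamma}-1},
  \qquad e_T=\frac1{\cosh(\gamma T)}.
\]
In general $[1,\Gamma]\subseteq E\subseteq[1,\beta\Gamma]$, so $0<\gamma<\infty$. By the
alternation theorem, the minimizer takes the values $\pm e_T$ with alternating signs at
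$T+1$ points of $E$. It therefore has $T$ zeros $\theta_1,\dots,\theta_T$ in
$(1,\beta\Gamma)$. With $\Delta=\tau/T$, the Chebyshev (CH) estimator is
\begin{equation}\label{eq:CH}
  \hTTE_{\mathrm{CH}}=\sum_{r=0}^T\omega_r\Yobs(r\Delta)-\Yobs(0),
  \qquad\text{where}\quad
  \sum_{r=0}^T\omega_rs^r=\prod_{k=1}^T\frac{s-e^{-\theta_k\Delta}}{1-e^{-\theta_k\Delta}}.
\end{equation}
For $\Gamma=1$, the choice $T=\beta$ and $\theta_k=k$ in \eqref{eq:CH} gives the
estimator of \cite{CEY22} with treatment probabilities $1-e^{-r\Delta}$.

\subsection{Theoretical Results and Discussion}

Write $\varrho=Le^{L\tau}+\sigma$. The upper bounds below are proved in
Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:adopt}--\ref{as:obs}, for every $T\ge1$,
\[
  \E\big[(\hTTE_{\mathrm{HP}}-\TTE)^2\big]^{1/2}
  \le3\Ymax\,e^{-\zeta_*\sqrt T/2}+\frac{2\varrho\cdot22^T}{\sqrt n}.
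\]
For $T=\lceil(\log n)/10\rceil$, the mean squared error is at most
$C\exp(-c\sqrt{\log n})$ uniformly over $\cM$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\Gamma>1$. For all large $n$, we have
$R_n(\mathcal C)\ge\exp(-C\sqrt{\log n})$ for each of the following subclasses
$\mathcal C$ of $\cM$.
\begin{enumerate}
\item[(a)] (Contagion only; here $\Lambda>0$.) Each $Y_i$ depends only on $z_i$, and
each rate is an affine function of neighbors' treatments in an unknown forest of
maximum degree at most three.
\item[(b)] (Interference only.) Each rate is constant, and the polynomial degree of the
outcomes is unrestricted.
\end{enumerate}
The bound holds even if every outcome is observed without noise at every time in
$[0,\tau]$. In particular, $R_n(\cM)=\exp(-\Theta(\sqrt{\log n}))$.
\end{theorem}

\begin{theorem}\label{thm:indep}
Let $\Gamma>1$ and $\beta\ge1$. On $\cM_\beta$, for every $T\ge1$, the estimator
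$\hTTE_{\mathrm{CH}}$ has absolute bias at most $\Ymax e_T$ and standard deviation at
most $2\varrho(1+2T/\tau)^T/\sqrt n$. Moreover,
\[
  R_n(\cM_\beta)=\exp\Big(-(\gamma+o(1))\frac{\log n}{\log\log n}\Big),
\]
and $\hTTE_{\mathrm{CH}}$ attains this rate for a suitable
$T\sim\log n/(2\log\log n)$. The lower bound again holds under continuous, noiseless
observation.
\end{theorem}

Real adoption speeds up and slows down with advertising and the seasons. Our next
result allows any such variation that is common to all individuals, and restores a hard
treatment budget. Let $\bz^{(k)}$ be the treatment vector after $k$ adoptions.

\begin{theorem}\label{thm:order}
Suppose that, given $\bz^{(0)},\dots,\bz^{(k)}$, the next adopter is the untreated
individual $j$ with probability proportional to $\lambda_j(\bz^{(k)})\in[1,\Gamma]$.
Suppose that Assumption~\ref{as:bounded} holds, and that measurements with the noise of
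Assumption~\ref{as:obs} can be taken at chosen adoption counts. For each $p\in(0,1)$,
there is a linear combination of $O(\log n)$ population averages, all measured at
counts at most $pn$, whose mean squared error for the $\TTE$ is at most
$C(\log n)^{-c}$. The counts and weights depend only on $n,p,\Gamma,\Lambda$.
\end{theorem}

For $\Gamma=1$, this adoption order is the completely randomized rollout of
\cite{CEY22}. The last result shows that some stability of the rates is needed, and
that no fixed measurement schedule suffices.

\begin{proposition}\label{prop:nec}
Let $\Gamma>1$. Even without interference or contagion, the minimax risk stays bounded
away from zero as $n\to\infty$ in each of these cases:
\begin{enumerate}
\item[(a)] each rate may be an individual-specific function of time with values in
$[1,\Gamma]$;
\item[(b)] rates are constant, but treatments and outcomes are seen only at a fixed
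finite set of times.
\end{enumerate}
\end{proposition}

\medskip\noindent{\bf Discussion.}
For outcomes of fixed degree $\beta$ that satisfy Assumption~\ref{as:bounded}, there are
three regimes.
\begin{center}
\begin{tabular}{lll}
\hline
Adoption & Mean squared error & Measurements used\\
\hline
Randomized \cite{CEY22} & $O(1/n)$ & $\beta+1$\\
Confounded & $n^{-(\gamma+o(1))/\log\log n}$ & $O(\log n/\log\log n)$\\
Confounded and contagious & $\exp(-\Theta(\sqrt{\log n}))$ & $O(\log n)$\\
\hline
\end{tabular}
\end{center}
The last two rates are faster than every negative power of $\log n$ and slower than
every negative power of $n$. Any fixed $\Gamma>1$, however close to $1$, rules out a
polynomial rate. In the middle regime, $\gamma$ does not depend on the length of the
window.

The results also give extra measurements a new role. Appendix~B of \cite{CEY22} shows
that in a noiseless linear experiment, intermediate measurements cannot lower the
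variance of an unbiased linear combination of population averages. Under confounding,
they lower the bound $\Ymax e_T$ on the bias geometrically, and by
Proposition~\ref{prop:nec}(b) no fixed set of them gives consistency.

\section{A Worked Example}\label{sec:example}

The following figures are direct calculations; we report no simulations. Suppose that
there is no interference. Half of the population adopts at rate $2$ and has treatment
effect $2$. The other half adopts at rate $1$ and has effect $-3$. Then $\TTE=-1/2$.

At time $\tau=\log(10/9)$, the expected treated fractions in the two halves are $0.19$
and $0.10$. Overall, $14.5\%$ are treated and the average outcome has risen by $0.04$.
Linear extrapolation in the treated fraction converges to $0.04/0.145\approx0.28$, which
has the wrong sign although the outcome model is correctly specified.

Here $\beta=1$, $\Gamma=2$ and $\Ymax=3$, so $e_1=1/3$, $e_2=1/17$ and $e_3=1/99$. One
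more measurement, at time $\tau/2$, limits the bias of $\hTTE_{\mathrm{CH}}$ to $3/17$
and restores the sign in large populations. The cost is substantial: for $T=2$ the
weights have $\sum_r|\omega_r|\approx680$. The variance bound is therefore useful only
for very large populations or longer windows.

\section{Conclusion}

With static outcomes, bounded interactions and time-homogeneous adoption rates in a
known range, the early part of the average outcome curve yields a consistent estimate
of the $\TTE$. This holds despite unmeasured confounding, contagion and an unknown
network. Our lower bounds show that giving up randomization costs every polynomial
rate.

Two gaps remain. The constants multiplying $\sqrt{\log n}$ in
Theorems~\ref{thm:upper} and~\ref{thm:lower} do not match, and ours is very small in the
upper bound when contagion is strong. We also do not know the optimal rate in the
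setting of Theorem~\ref{thm:order}. Time trends in the outcomes and reversible
treatments lie outside our model.

\appendix

\section{Bias and Variance Calculations}\label{app:upper}

\subsection{The Outcome Curve at Complex Times}

The indicator $y_A$ drops to zero when the first member of $A$ adopts. Hence
\begin{equation}\label{eq:ode}
  m_A'(t)=-\sum_{j\in A}\E\big[\lambda_j(\bz(t))\,y_A(\bz(t))\big].
\end{equation}
For $t\ge0$ this gives $|A|\,m_A\le-m_A'\le\Gamma|A|\,m_A$, and therefore
\begin{equation}\label{eq:real}
  e^{-\Gamma|A|t}\le m_A(t)\le e^{-|A|t},\qquad |F(t)-F(\infty)|\le\Ymax e^{-t}.
\end{equation}
The next lemma carries such bounds off the real axis.

\begin{lemma}\label{lem:vertical}
Let $\mathcal A$ be a family of nonempty subsets of $[n]$ that is closed under taking
supersets. Let $t\ge0$, $K>0$ and $\rho\ge1$, and suppose that
$m_A(t)\le K\rho^{-|A|}$ for all $A\in\mathcal A$. Then, for all $A\in\mathcal A$ and all
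real $v$ with $\Lambda|v|\le\rho-1$,
\[
  |m_A(t+\mathrm iv)|\le K(\rho-\Lambda|v|)^{-|A|}.
\]
\end{lemma}

\begin{proof}
Expand $\lambda_j$ in \eqref{eq:ode} and use $y_Sy_A=y_{A\cup S}$. This gives
\[
  m_A'=-D_Am_A-\sum_{j\in A}\sum_{S\not\subseteq A}\hat\lambda_j(S)\,m_{A\cup S},
  \qquad D_A=\sum_{j\in A}\sum_{S\subseteq A}\hat\lambda_j(S).
\]
Both sides are entire, so the identity holds at complex times. By conjugation we may
take $v\ge0$. Since $D_A$ is real, the factor $e^{\mathrm iD_Av}$ has modulus one.
Differentiating $e^{\mathrm iD_Av}m_A(t+\mathrm iv)$ in $v$ and integrating, we obtain
\[
  |m_A(t+\mathrm iv)|\le m_A(t)
  +\Lambda|A|\int_0^v\max_{A'\supsetneq A}|m_{A'}(t+\mathrm iu)|\,du,
\]
where the maximum is zero if $A=[n]$.

Let $r(u)=1/(\rho-\Lambda u)$, so that $r\le1$ and $r'=\Lambda r^2$ on $[0,v]$. We use
downward induction on $|A|$. By the inductive hypothesis, the maximum is at most
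$Kr(u)^{|A|+1}$. Hence
\[
  |m_A(t+\mathrm iv)|\le Kr(0)^{|A|}+K\int_0^v\Lambda|A|\,r(u)^{|A|+1}\,du
  =Kr(v)^{|A|}.\qedhere
\]
\end{proof}

Apply the lemma to all nonempty sets, with $K=1$ and $\rho=e^t$. It gives $|m_A|\le1$ on
$\Omega$, which together with \eqref{eq:F} proves \eqref{eq:domain}.

\begin{lemma}\label{lem:clock}
With the principal branch of $\zeta^{1/q}$, we have $\psi(\HH)\subseteq\Omega$.
\end{lemma}

\begin{proof}
Let $\zeta\in\HH$ and $\psi(\zeta)=t+\mathrm iv$. The number $s=2q\zeta^{1/q}$ satisfies
$|\arg s|\le\pi/(2q)\le\pi/4$. Thus $t\ge\re s\ge q|\zeta|^{1/q}$ and
$|\im s|\le t\tan(\pi/(2q))\le2t/q$. Using $\Lambda\le q/2$, $q!\le q^{q-1}$ and
$q\ge2$,
\[
  \Lambda|v|\le\frac q2\Big(\frac{t^q}{q^q}+\frac{2t}q\Big)\le\frac{t^q}{q!}+t\le e^t-1.
  \qedhere
\]
\end{proof}

\subsection{Confounded and Contagious Adoption}

We need a variance bound for a single measurement and an error bound for the weights.

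\begin{lemma}\label{lem:var}
If $\delta_k(f)\le\ell$ for all $k$, then $\Var[f(\bz(t))]\le n\ell^2e^{2Lt}$. In
particular, for $t\le\tau$, the average $\Yobs(t)$ has mean $F(t)$ and standard
deviation at most $\varrho/\sqrt n$.
\end{lemma}

\begin{proof}
Run two copies of the chain under the basic coupling \cite{Lig85}. An individual who is
untreated in both copies adopts in both at the smaller of the two rates, and in one
alone at their difference. An individual who is untreated in only one copy adopts there
at the usual rate. If the states $\bz,\bz'$ differ in $D$ coordinates, then $D$
increases by one at rate at most $\sum_j|\lambda_j(\bz)-\lambda_j(\bz')|\le LD$.
Starting from $D=1$, its expectation at time $u$ is at most $e^{Lu}$.

Writing $P_u$ for the transition semigroup, we conclude that
$\delta_k(P_uf)\le\ell e^{Lu}$. The bounded martingale $s\mapsto(P_{t-s}f)(\bz(s))$ has
paths of finite variation, so its quadratic variation is the sum of its squared jumps.
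There are at most $n$ jumps, each of size at most $\ell e^{Lt}$. This proves the first
claim. For the second, use $\delta_k(\bar Y)\le L/n$ and add the noise variance
$\sigma^2/n$.
\end{proof}

\begin{lemma}\label{lem:interp}
Let $g$ be holomorphic on $\HH$ with $|g|\le K$. In the notation of
Definition~\ref{def:weights},
\[
  \Big|g(x)-\sum_{k=1}^T\alpha_kg(\zeta_k)\Big|\le Ke^{-\zeta_*\sqrt T/2},
  \qquad\sum_{k=1}^T|\alpha_k|\le22^T.
\]
\end{lemma}

\begin{proof}
Replacing $g$ by $g(\cdot+\eps)$ and letting $\eps\downarrow0$, we may assume that $g$
is holomorphic on a neighborhood of the closed half-plane. Let
$B(\zeta)=\prod_l(\zeta-\zeta_l)/(\zeta+\zeta_l)$, which has modulus one on the
imaginary axis. The function
\[
  g(\zeta)\,\frac{B(x)}{B(\zeta)}\cdot\frac{2x}{\zeta^2-x^2}
\]
is $O(|\zeta|^{-2})$ at infinity. Its residues in $\HH$ are $g(x)$ at $x$ and
$-\alpha_kg(\zeta_k)$ at $\zeta_k$. By the residue theorem, their sum has modulus at
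most
\[
  \frac{KB(x)}{2\pi}\int_{\mathbb R}\frac{2x\,dv}{x^2+v^2}=KB(x)
  \le K\exp\Big(-\frac2x\sum_l\zeta_l\Big)\le Ke^{-\zeta_*\sqrt T/2}.
\]
For the weights, note that $4x\zeta_k\le(x+\zeta_k)^2$ and
$(\zeta_k+\zeta_l)/|\zeta_k-\zeta_l|\le4T/|k-l|$. Therefore
\[
  \sum_k|\alpha_k|\le\sum_{k=1}^T\frac{(4T)^{T-1}}{(k-1)!\,(T-k)!}
  =\frac{(8T)^{T-1}}{(T-1)!}\le(8e)^T\le22^T.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $g=F\circ\psi-F(0)$. By \eqref{eq:domain} and Lemma~\ref{lem:clock}, we have
$|g|\le2\Ymax$ on $\HH$. The estimator has mean $\sum_k\alpha_kg(\zeta_k)$, which is
within $2\Ymax e^{-\zeta_*\sqrt T/2}$ of $g(x)$ by Lemma~\ref{lem:interp}. Since
$\psi(x)\ge x$, \eqref{eq:real} gives $|g(x)-\TTE|\le\Ymax e^{-2\sqrt T}$. Together
these bound the bias.

All measurement times lie in $[0,\tau]$. By Lemma~\ref{lem:var} and Minkowski's
inequality, the standard deviation is at most $2\varrho\sum_k|\alpha_k|/\sqrt n$. For
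$T=\lceil(\log n)/10\rceil$ we have $22^T\le22\,n^{0.31}$, and the last claim follows.
\end{proof}

\subsection{Constant Rates and Bounded Polynomial Degree}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:indep}]
On $\cM_\beta$ we have $F(t)=F(\infty)+\sum_uc_ue^{-ut}$, a finite sum over $u\in E$
with $\sum_u|c_u|\le\Ymax$. Since $\sum_r\omega_r=1$, the bias equals
\[
  \sum_uc_u\prod_{k=1}^T\frac{e^{-u\Delta}-e^{-\theta_k\Delta}}{1-e^{-\theta_k\Delta}}.
\]
The function $u\mapsto e^{-u\Delta}$ is convex and decreasing. Its chord between
$\theta_k$ and $u\ge0$ is therefore no steeper than its chord between $\theta_k$ and
$0$. So the $k$th factor has modulus at most $|1-u/\theta_k|$. The polynomial
$\prod_k(1-u/\theta_k)$ is the minimizer in \eqref{eq:gamma}, so the absolute bias is
at most $\Ymax e_T$.

Next, $\sum_r|\omega_r|=\prod_k\coth(\theta_k\Delta/2)\le(1+2/\Delta)^T$, and
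Lemma~\ref{lem:var} gives the bound on the standard deviation. Fix $\eps\in(0,1/2)$ and
take $T=\lfloor(\frac12-\eps)\log n/\log\log n\rfloor$. The standard deviation is at most
$n^{-\eps+o(1)}$, and the squared bias is at most
$\exp(-((1-2\eps)\gamma+o(1))\log n/\log\log n)$. Now let $\eps$ tend to zero
sufficiently slowly.
\end{proof}

\subsection{Using Only the Order of Adoption}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
The sequence $(\bz^{(k)})$ has the law of the jump chain of the process in
Assumption~\ref{as:adopt}, so we may realize it in that way, with $t$ unobserved. Let
$U(t)=\frac1n\sum_jm_{\{j\}}(t)$ and $s(t)=-\log U(t)$. By \eqref{eq:ode}, we have
$s'\in[1,\Gamma]$. So $s$ has a real-analytic inverse with $s/\Gamma\le t(s)\le s$. Put
\[
  G(s)=F(t(s)),\qquad s_0=-\tfrac12\log(1-p),\qquad t_1=\frac{s_0}{2\Gamma}.
\]

\emph{Step 1: $G$ extends to a half-strip.} For $t\ge t_1$ and $A\ni j$, we have
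$m_A\le m_{\{j\}}$, and so \eqref{eq:real} gives
\[
  m_A(t)\le m_{\{j\}}(t)\min\{1,e^{(\Gamma-|A|)t}\}
  \le m_{\{j\}}(t)\,e^{\Gamma t_1}e^{-|A|t_1}.
\]
Apply Lemma~\ref{lem:vertical} to the sets containing $j$, with $\rho=e^{t_1}$, and
average over $j$. This shows that $|U(t+\mathrm iv)|\le e^{\Gamma t_1}U(t)$ whenever
$t\ge t_1$ and $\Lambda|v|\le t_1$.

Now fix $s\ge s_0$, so that $t=t(s)\ge2t_1$, and let $r=t_1/\max\{1,\Lambda\}$. For
$|\zeta|\le r$ we have $t+\zeta\in\Omega$. On this disc the function
$\phi(\zeta)=U(t+\zeta)/U(t)$ satisfies
\[
  |\phi|\le e^{2\Gamma t_1},\qquad\phi(0)=1,\qquad|\phi'(0)|\ge1.
\]
By Cauchy's estimate there is $r_1\in(0,r/2]$, depending only on $p,\Gamma,\Lambda$, such
that $|\phi'(\zeta)-\phi'(0)|\le1/2$ for $|\zeta|\le r_1$. Then $\phi$ is injective on
this smaller disc. By Rouch\'e's theorem, its image contains the open disc of radius
$r_1/2$ about $1$.

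Let $\kappa=\min\{s_0,\log(1+r_1/2)\}$. The map
$\tilde s\mapsto F(t+\phi^{-1}(e^{s-\tilde s}))$ extends $G$ holomorphically to
$|\tilde s-s|<\kappa$. Extensions to overlapping discs agree, because they agree on the
real axis. Hence $G$ extends to $\{\re s\ge s_0,\ |\im s|<\kappa\}$, and
$|G-F(\infty)|\le\Ymax$ there by \eqref{eq:domain}.

\emph{Step 2: extrapolation.} The map
$\tilde\psi(\zeta)=s_0+\frac\kappa2\log(1+\zeta)$ sends $\HH$ into this half-strip. Use
Definition~\ref{def:weights} with $\zeta_*=1$ and $T=\lceil(\log n)/10\rceil$, and set
$s_k=\tilde\psi(\zeta_k)\le2s_0$ for $k=1,\dots,T$. Lemma~\ref{lem:interp} and
\eqref{eq:real} give
\[
  \Big|\sum_k\alpha_k\big(G(s_k)-F(0)\big)-\TTE\Big|
  \le2\Ymax e^{-\sqrt T/2}+\Ymax(2\sqrt T)^{-\kappa/(2\Gamma)}.
\]

\emph{Step 3: measurement.} Measure at the counts $0$ and
$n_k=\lfloor n(1-e^{-s_k})\rfloor\le pn$. The number $N_k$ of adopters at time $t(s_k)$
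has mean $n(1-e^{-s_k})$, and it has variance $O(n)$ by Lemma~\ref{lem:var}. The vectors
$\bz^{(n_k)}$ and $\bz(t(s_k))$ differ in $|N_k-n_k|$ coordinates, so their average
outcomes differ by at most $L|N_k-n_k|/n$. By Lemma~\ref{lem:var} again, the measured
average at count $n_k$ estimates $G(s_k)$ with root mean squared error $O(n^{-1/2})$.
Substituting the measurements into the sum of Step~2 adds
$O(22^Tn^{-1/2})=O(n^{-0.19})$ to the root mean squared error.
\end{proof}

\section{Lower Bounds}\label{app:lower}

We build populations from many small independent components. A signed combination of
their outcome curves will be almost flat on $[0,\tau]$, yet move appreciably afterwards.
Throughout, $a=\min\{\Ymax,L\}$. Times after $\tau$ are \emph{censored}, meaning
recorded as $\infty$. An \emph{isolated} individual has rate $1$ and outcome $0$, and
affects nobody.

\subsection{Hiding the Components}

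The observer sees every adoption time but not the component to which it belongs. The
first lemma shows that such pooled times carry little information.

\begin{lemma}\label{lem:pool}
Let $(R_g,X_g^1,\dots,X_g^k)$, $g=1,\dots,M$, be independent and identically
distributed, with $X^r_g\in[0,\tau]\cup\{\infty\}$. Suppose that, given
$(R_g,X_g^1,\dots,X_g^{r-1})$, the law of $X_g^r$ has density at most $b_1$ on $[0,\tau]$.
Let $\bar f_r$ be its unconditional density there. Let $\Pi$ be an independent Poisson
process on $[0,\tau]$ with constant intensity $\nu$, and let $\Xi$ be the union of $\Pi$
and all finite $X_g^r$.

If $h=Mb_1^2\tau/\nu\le1$, then $((R_g)_g,\Xi)$ is within $k\sqrt h$ in total variation
of $((R_g)_g,\Pi')$, where $\Pi'$ is an independent Poisson process with intensity
$\nu+M\sum_r\bar f_r$.
\end{lemma}

\begin{proof}
First consider a single point with sub-probability density $f\le b_1$, and put
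$s=\int f^2/\nu\le h/M$. Adding this point to $\Pi$, or instead adding a Poisson process
of intensity $f$, gives laws whose densities with respect to the law of $\Pi$ are
\[
  Z_1=1-\int f+\sum_{u\in\Pi}\frac{f(u)}\nu,\qquad
  Z_2=e^{-\int f}\prod_{u\in\Pi}\Big(1+\frac{f(u)}\nu\Big).
\]
The moment formulas for Poisson processes give $\E Z_1^2=\E Z_1Z_2=1+s$ and
$\E Z_2^2=e^s$. Hence $\E(Z_1-Z_2)^2=e^s-1-s\le s^2$, and the two laws are within $s/2$
in total variation.

Now condition on $(R_g,X_g^1,\dots,X_g^{k-1})_{g\le M}$. The points $X_g^k$ are then
independent, with densities $f_g\le b_1$. Replace them one at a time by independent
Poisson processes, at a total cost of at most $h/2$. Together with $\Pi$, they now form a
Poisson process with intensity $\nu+\sum_gf_g$.

Poisson processes with intensities $\nu_1,\nu_2\ge\nu$ have Hellinger affinity
$\exp(-\frac12\int(\sqrt{\nu_1}-\sqrt{\nu_2})^2)$. Their total variation distance is
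therefore at most $(\int(\nu_1-\nu_2)^2/(4\nu))^{1/2}$. The random functions $f_g$ are
independent with mean $\bar f_k$, so $\E\int(\sum_gf_g-M\bar f_k)^2\le Mb_1^2\tau$.
Changing the intensity to $\nu+M\bar f_k$ thus costs at most $\sqrt h/2$ on average.

At a cost of at most $\sqrt h$, we have replaced the points $X^k_g$ by a Poisson process
that is independent of everything else. Set it aside, and repeat for
$r=k-1,\dots,1$.
\end{proof}

\subsection{From Signed Mixtures to Risk}

A \emph{gadget} is a group of individuals with no dependence on the rest of the
population. One of its outcomes jumps from $0$ to $a\xi$ at a \emph{switch time} $V$,
where $\xi\in\{-1,1\}$ is the gadget's \emph{sign}. Its other outcomes are zero. We use
two kinds.
\begin{itemize}
\item A \emph{tree gadget} is a rooted tree with at most two children per node. Each
rate lies in $[1,\Gamma]$ and is an affine function of the children's treatments. The
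root has outcome $a\xi z_{\mathrm{root}}$, and $V$ is its adoption time.
\item A \emph{star gadget} consists of a set $A$ of individuals with constant rates in
$[1,\Gamma]$, and a separate reporter with rate $1$ and outcome $a\xi(1-y_A)$. Here $V$
is the first adoption time in $A$.
\end{itemize}
For a gadget $G$, let $S_G(t)=\Pr(V>t)$. This does not depend on the sign.

\begin{lemma}\label{lem:reduce}
For each $n$, take a finite family of gadgets of one kind, each with at most $k$
individuals, and real weights $w_G$ with $\sum_Gw_G=1$. Put $W=\sum_G|w_G|$ and
$H=1-\sum_Gw_GS_G$. Suppose that every switch time has density at least $b_0=b_0(n)>0$ on
$[0,\tau]$, and that
\[
  kW=n^{o(1)},\qquad\frac n{b_0}\max_{[0,\tau]}|H'|^2\to0.
\]
Then, for large $n$, the minimax risk over populations made of these gadgets and
isolated individuals is at least $c/(k^4W^2)$. This holds even under continuous,
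noiseless observation on $[0,\tau]$.
\end{lemma}

\begin{proof}
Pad each gadget with isolated individuals so that it has exactly $k$ members. Let
$M=\lfloor c_1n/k^2\rfloor$, where the constant $c_1\le1/2$ is chosen below. Define two
priors, indexed by $\pm$. Draw $M$ gadgets independently, taking $G$ with probability
$|w_G|/W$ and giving it a sign with $\E[\xi\mid G]=\pm\frac12\sgn(w_G)$. The remaining
$n-Mk\ge n/2$ individuals are isolated, and we call them the background. Finally, assign
all labels uniformly at random.

\emph{Separation.} We have $\TTE=\frac an\sum_g\xi_g$ and $\E\xi_g=\pm1/(2W)$. Let
$\delta=aM/(4nW)$. By Chebyshev's inequality, $\pm\TTE\ge\delta$ with probability at
least $1-16W^2/M=1-o(1)$.

\emph{Records.} Let $R_g=(V_g,\xi_g)$ if $V_g\le\tau$, and $R_g=\infty$ otherwise. On
$[0,\tau]\times\{-1,1\}$, its density is
\[
  \frac12\bar f(t)\pm\frac{\xi H'(t)}{4W},\qquad
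  \bar f=-\sum_G\frac{|w_G|}WS_G'.
\]
This density is at least $b_0/4$, because each sign has conditional probability at least
$1/4$. The mass at $\infty$ is the same under both priors. Since $W\ge1$, the
$\chi^2$-divergence between the two laws of $R_g$ is at most
$2\tau\max|H'|^2/b_0=o(1/n)$. So the two laws of $(R_g)_{g\le M}$ are within $o(1)$ in
total variation.

\emph{Hidden times.} In a tree gadget, call the censored adoption times of all members
other than the root \emph{hidden}. The joint density of all censored times, with respect
to the product of copies of Lebesgue measure plus an atom at $\infty$, is
\[
  \prod_j\lambda_j(\bz(t_j-))^{\mathbb I(t_j\le\tau)}
  \exp\Big(-\int_0^{\min(t_j,\tau)}\lambda_j(\bz(u))\,du\Big).
\]
Each factor lies in $[e^{-\Gamma\tau},\Gamma]$, and $t_j$ enters only the factors of $j$
and its parent. Compare the value at $t_j\le\tau$ with the value at $t_j=\infty$. Given
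$G$, $\xi$ and all other censored times, $t_j$ then has density at most
$b_1=\Gamma^2e^{2\Gamma\tau}$ on $[0,\tau]$.

In a star gadget, the hidden times are those of all members except the reporter and the
first adopter in $A$. Given $G$, $\xi$, $V$ and the identity of that adopter, they are
independent with densities at most $\Gamma\le b_1$, by memorylessness. For both kinds,
the bound $b_1$ persists when we condition on less. So the records and hidden times
satisfy the hypothesis of Lemma~\ref{lem:pool}.

\emph{Background.} Let $\eps_0=\min\{1/100,\tau\}$ and
$\pi_0=(1-\eps_0)\delta_\infty+\eps_0\,\mathrm{Unif}[0,\tau]$. The law of a censored
background time dominates $e^{-\tau}\pi_0$. We may therefore generate it by drawing from
$\pi_0$ with probability $e^{-\tau}$, and from a residual law otherwise. With probability
$1-o(1)$, at least $N=\lfloor ne^{-\tau}/4\rfloor$ draws come from $\pi_0$. Up to $o(1)$
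in total variation, the background thus consists of $N$ draws from $\pi_0$ and an
independent remainder.

The laws $\mathrm{Bin}(N,\eps_0)$ and $\mathrm{Poisson}(N\eps_0)$ are within $\eps_0$ in
total variation \cite{BH84}. At that cost, we replace the finite values among the $N$
draws by a Poisson process $\Pi$ of intensity $\nu=N\eps_0/\tau\ge cn$. Choose $c_1$ so
small that $k\sqrt h\le1/10$ in Lemma~\ref{lem:pool}.

\emph{Conclusion.} Because labels are random, the data are the multiset of individual
treatment and outcome histories, listed in random order. This multiset is determined by
$n$, the records, the pooled set $\Xi$, the remainder of the background, and the
reporters' own adoption times. The last two are independent of the rest and have the
same law under both priors. The intensity of $\Pi'$ in Lemma~\ref{lem:pool} is also the
same under both, since signs do not affect adoption.

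Hence the two laws of the data are within $2(1/100+1/10)+o(1)$ in total variation. The
sign of any estimator is a test between the priors, so under one of them it fails with
probability at least $0.39-o(1)$. Under that prior, $|\hTTE-\TTE|\ge\delta$ with
probability at least $1/3$ for large $n$. The risk is at least
$\delta^2/3\ge c/(k^4W^2)$.
\end{proof}

Our weights come from a standard identity. For distinct positive $x_1,\dots,x_J$, put
\begin{equation}\label{eq:hypo}
  w_l=\prod_{l'\ne l}\frac{x_{l'}}{x_{l'}-x_l},\qquad
  H(t)=1-\sum_{l=1}^Jw_le^{-x_lt}.
\end{equation}
Then $H$ is the distribution function of a sum of independent exponential variables with
rates $x_l$. In particular $\sum_lw_l=1$. Bounding each exponential density by its rate
in the convolution gives
\begin{equation}\label{eq:flat}
  0\le H'(t)\le\frac{t^{J-1}}{(J-1)!}\prod_lx_l.
\end{equation}
The $w_l$ are also the Lagrange weights that evaluate a polynomial of degree less than
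$J$ at $0$ from its values at the $x_l$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:indep}]
Fix $\eps>0$ and let $T=\lceil(\frac12+\eps)\log n/\log\log n\rceil$. Let
$x_1<\dots<x_{T+1}$ be alternation points in $E$ of the minimizer $Q$ in
\eqref{eq:gamma}. Both $w_l$ and $Q(x_l)$ alternate in sign, and
$\sum_lw_lQ(x_l)=Q(0)=1$. Hence $W=1/e_T=n^{o(1)}$.

Each $x_l$ lies in $[r,r\Gamma]$ for some $r\le\beta$. A star gadget with $|A|=r$ and
rates $x_l/r$ has $S_G(t)=e^{-x_lt}$, and populations of such gadgets belong to
$\cM_\beta$. We may take $k=\beta+1$ and $b_0=e^{-\beta\Gamma\tau}$. By
\eqref{eq:flat},
\[
  \max_{[0,\tau]}|H'|\le\frac{(\beta\Gamma)^{T+1}\tau^T}{T!}=n^{-1/2-\eps+o(1)}.
\]
Lemma~\ref{lem:reduce} now gives
$R_n(\cM_\beta)\ge c\,e_T^2=\exp(-((1+2\eps)\gamma+o(1))\log n/\log\log n)$. Since
$\eps$ is arbitrary, the proof is complete.
\end{proof}

\subsection{Contagion and Unbounded Interaction Order}

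The slower rate arises because decay rates of order $\log n$ become available. We first
choose decay rates for which the weights fall off exponentially. We then show that
contagion on trees can produce any large decay rate at an exponential cost in weight.

\begin{lemma}\label{lem:freq}
Fix $x_0\ge1$ and $\chi\ge1$. For all large $T$, there are distinct
$x_1,\dots,x_T\in[x_0,T/(7\tau)]$ such that, in the notation of \eqref{eq:hypo},
\[
  \sum_l|w_l|e^{\chi x_l}\le e^{C\sqrt T},\qquad
  \max_{[0,\tau]}|H'|\le\frac T\tau e^{-T}.
\]
\end{lemma}

\begin{proof}
Let $\eps=\min\{1/(2\chi),1/(2e^2\tau)\}$ and $x_l=x_0+\eps l^2/T$. For
$T\ge x_0/\eps$, we have $x_l\le2\eps T\le T/(e^2\tau)$. By \eqref{eq:flat} and
$T^T/T!\le e^T$, it follows that $H'\le(T/\tau)e^{-T}$ on $[0,\tau]$.

With $D=\sqrt{x_0T/\eps}$,
\[
  |w_l|=\prod_{j\ne l}\Big(1+\frac{D^2}{j^2}\Big)\cdot\prod_{j\ne l}\frac{j^2}{|j^2-l^2|}.
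\]
The first product is at most $\sinh(\pi D)/(\pi D)\le e^{\pi D}$. The second equals
\[
  \frac{2\,(T!)^2}{(T-l)!\,(T+l)!}=2\prod_{j=1}^l\Big(1-\frac l{T+j}\Big)
  \le2e^{-l^2/(2T)}\le2e^{-\chi(x_l-x_0)}.
\]
So $\sum_l|w_l|e^{\chi x_l}\le2Te^{\pi D+\chi x_0}\le e^{C\sqrt T}$.
\end{proof}

\begin{lemma}\label{lem:tree}
Let $\Gamma>1$ and $\Lambda>0$, and put $\eta=\min\{(\Gamma-1)/3,\Lambda/2,L,1/2\}$. For
every $x\ge\lceil1/\eta\rceil$, there are finitely many tree gadgets satisfying
Assumption~\ref{as:bounded}, each with at most $x$ individuals, and weights $v_G$ such
that
\[
  e^{-xt}=\sum_Gv_GS_G(t)\quad(t\ge0),\qquad\sum_G|v_G|\le(4e^3/\eta)^x.
\]
\end{lemma}

\begin{proof}
Let $\mu=x/\lfloor x\rfloor\in[1,1+\eta]$. Give each node the base rate $\mu$ and two
slots. A slot is empty, or adds the constant $\eta$ to the rate, or holds a child $j$ and
adds $\eta z_j$. Rates then lie in $[1,1+3\eta]\subseteq[1,\Gamma]$ and have norm at most
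$2\eta\le\Lambda$. Each individual changes at most one rate, by $\eta\le L$.

The subtrees below the root evolve independently of the root and of each other. So the
root's survival function is $e^{-\mu t}$ times one factor for each slot. An empty slot
contributes $1$, and a constant slot contributes $e^{-\eta t}$. A child with adoption
time $V'$ and survival function $S$ contributes
\[
  \E\big[e^{-\eta(t-V')_+}\big]
  =S(0)e^{-\eta t}+\eta\int_0^te^{-\eta(t-u)}S(u)\,du=:(\mathcal KS)(t).
\]
The operator $\mathcal K$ is linear. For $y>\eta$, direct integration gives
\begin{equation}\label{eq:undo}
  e^{-yt}=\frac y\eta\,e^{-\eta t}-\frac{y-\eta}\eta\,\big(\mathcal Ke^{-y\,\cdot}\big)(t).
\end{equation}

By induction on $k$, we write $e^{-k\mu t}$ as a signed combination of survival functions
of trees with at most $k$ nodes. Call the total absolute weight $N_k$. Setting $t=0$
shows that $N_k\ge1$, and a single node gives $N_1=1$. For $k\ge2$, let
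$k_1=\lceil(k-1)/2\rceil$ and $k_2=\lfloor(k-1)/2\rfloor$, so that
\[
  e^{-k\mu t}=e^{-\mu t}\,e^{-k_1\mu t}\,e^{-k_2\mu t}.
\]
For each $k_i\ge1$, apply \eqref{eq:undo} with $y=k_i\mu\le2k_i$, and insert the
representation already built for $e^{-k_i\mu t}$. This expresses $e^{-k_i\mu t}$ as a
signed combination of slot factors, with total absolute weight at most
$(4k_i/\eta)N_{k_i}$. If $k_2=0$, leave that slot empty. Multiplying out gives the
representation for $k$, with $N_k\le\prod_{i:k_i\ge1}(4k_i/\eta)N_{k_i}$.

It remains to solve this recursion. Define $J_1=1$ and
$J_k=k\prod_{i:k_i\ge1}J_{k_i}$. Induction gives $kN_k\le(4/\eta)^{k-1}J_k$. We claim
that $J_k\le e^{3(k-1)}/k$. This is clear for $k=1,2$. For $k\ge3$ we have
$k_1,k_2\ge k/4$, so
\[
  J_k\le\frac{k\,e^{3(k-3)}}{k_1k_2}\le\frac{16\,e^{3(k-3)}}k\le\frac{e^{3(k-1)}}k.
\]
Hence $N_k\le(4e^3/\eta)^k$. Take $k=\lfloor x\rfloor$.
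\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In both parts we use Lemma~\ref{lem:freq} with $T=\lceil\log n\rceil$, so that
$\max_{[0,\tau]}|H'|=O((\log n)/n)$.

For (a), take $x_0=\lceil1/\eta\rceil$ and $\chi=\log(4e^3/\eta)$. Expand each
$e^{-x_lt}$ by Lemma~\ref{lem:tree}. This writes $1-H$ as a signed combination of
survival functions of tree gadgets with $k=O(\log n)$. The weights sum to $1-H(0)=1$, and
$W\le\sum_l|w_l|e^{\chi x_l}\le e^{C\sqrt T}$. The root's rate lies in $[1,\Gamma]$, so we
may take $b_0=e^{-\Gamma\tau}$.

For (b), take $x_0=\lceil1/(\Gamma-1)\rceil$ and $\chi=1$. Realize $e^{-x_lt}$ by a star
gadget with $|A|=\lfloor x_l\rfloor$ and rates
$x_l/\lfloor x_l\rfloor\in[1,\Gamma]$. Again $k=O(\log n)$ and $W\le e^{C\sqrt T}$. Since
$x_l\tau\le T/7$, we may take $b_0=e^{-T/7}\ge cn^{-1/7}$.

In both cases Lemma~\ref{lem:reduce} applies, and the risk is at least
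$c/(k^4W^2)\ge\exp(-C\sqrt{\log n})$. Part (b) and Theorem~\ref{thm:upper} give the
statement about $R_n(\cM)$.
\end{proof}

\subsection{Drifting Rates and Fixed Schedules}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
In each part, we draw individuals independently under two priors, indexed by $\pm$, with
outcomes $Y_i=a\xi_iz_i$ and $\xi_i\in\{-1,1\}$. The data will have the same law under
both priors, while the $\TTE$ converges in probability to two different constants. This
proves the claim.

(a) Let $\lambda=\sqrt\Gamma$ and $\Pr(\xi_i=\xi)=(1\pm\eps\xi)/2$. On $[0,\tau]$, give an
individual with sign $\xi$ the rate
$\lambda e^{-\lambda t}/(e^{-\lambda t}\pm\eps\xi)$, and afterwards the rate $\lambda$. For
a small fixed $\eps>0$, these rates lie in $[1,\Gamma]$. Under both priors, the joint
density of the sign and an adoption at time $t\le\tau$ is $\frac12\lambda e^{-\lambda t}$.
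The signs of non-adopters are unobserved. The $\TTE$ tends to $\pm a\eps$.

(b) Let the times be $0=t_0<t_1<\dots<t_T$, and fix distinct
$x_0,\dots,x_T\in[1,\Gamma]$. The matrix $(e^{-x_lt_r})_{l,r}$ is nonsingular, because a
nontrivial sum of $T+1$ real exponentials has at most $T$ real zeros. So there are
weights with $\sum_lw_le^{-x_lt_r}=1$ for every $r$. Let $W=\sum_l|w_l|$. With
probability $|w_l|/W$, give an individual the rate $x_l$ and the sign $\pm\sgn(w_l)$.

The probability of adopting in $(t_{r-1},t_r]$ with sign $\xi$ differs between the priors
by
\[
  \frac\xi W\sum_lw_l\big(e^{-x_lt_{r-1}}-e^{-x_lt_r}\big)=0.
\]
Since $\sum_lw_l=1$, the $\TTE$ tends to $\pm a/W$.
\end{proof}

\end{document}
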